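# A short proof that degenerate transcritical bifurcations make RNN gradients explode

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural networks (RNNs) are dynamical systems, and training can drive them through bifurcations. Eisenmann, Monfared, Göring and Durstewitz linked one such event in ReLU-based RNNs, the degenerate transcritical bifurcation of a stable cycle, to diverging loss gradients. Here we give a short, elementary proof of their theorem for every dimension, every period and every initial state in the basin of attraction. The cycle is a rational function of the parameter, so it can reach infinity only through a pole, and differentiation raises the order of a pole while preserving its direction. The argument needs no formula for the gradient and does not use the critical eigenvalue. The theorem concerns long times and generic losses. We make both qualifications precise and show that it is false without them. We also give a counterexample to the companion statement that gradients vanish at border collisions.

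## 1 Introduction

Training an RNN changes its dynamics. Fixed points and cycles appear, lose stability or disappear, and these bifurcations have long been suspected of causing abrupt changes in the loss [2, 9]. Piecewise-linear RNNs (PLRNNs) are a good setting in which to test this suspicion, because their cycles solve linear equations.

In a *degenerate transcritical bifurcation* (DTB), a cycle moves off to infinity while one of its eigenvalues approaches $1$. The main theorem of Eisenmann et al. [3, Theorem 1] says that the loss gradient then diverges for every orbit attracted to the cycle.

Their proof differentiates the $k$-fold iterate of the network and expresses the derivative of the cycle through an adjugate matrix divided by a characteristic polynomial. It then splits an attracted orbit into $k$ subsequences and repeats the computation in the limit. Divergence is inferred from the vanishing denominator. To complete this route, one must still show that the numerator does not cancel the zero, that the loss detects the diverging direction, and that the derivatives along the orbit converge.

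This work makes two contributions. The first is a proof that avoids the computation. At distance $s$ from the bifurcation, a periodic point $z^*$ has a pole of some order $p\ge1$, so its derivative towards the bifurcation is approximately $(p/s)\,z^*$. This gives both the size and the direction of the derivative, and the Cauchy–Schwarz inequality finishes the argument. A separate short argument handles convex losses when all parameters move at once.

The second contribution is to delimit the statement. Read with a fixed time horizon or an arbitrary loss, it is false. We prove it with time tending to infinity first, as in the proof in [3], and with an explicit condition in place of the undefined term "generic loss". The condition covers the mean squared error (MSE) and the Gaussian negative log-likelihood.

## 2 Related Work

**Bifurcations and gradients in RNN training.** Doya [2] and Pascanu et al. [9] connected bifurcations with difficulties in training. Degenerate bifurcations of piecewise smooth maps are studied by Sushko and Gardini [11]. The theorem considered here is due to Eisenmann et al. [3], and we know of no other proof of it. The linear equation for a cycle, from which we start, also appears there.

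Zucchet and Orvieto [12] showed for linear RNNs that the parameter derivative of the state diverges faster than the state as an eigenvalue approaches the unit circle. Their scalar calculation is the closest precursor of our pole argument. Hazelden and Shea-Brown [6] use center manifolds to study finite-horizon amplification at smooth local bifurcations, where the invariant set stays bounded.

**Derivatives of convergent iterations.** It is classical that derivatives of an attracting iteration converge to the derivative of its limit [1, 4, 5]. Step 2 of our proof is the periodic version of this standard argument, given in full. Mikhaeil et al. [7] proved the related fact that, at fixed parameters, RNN gradients stay bounded along orbits attracted to a stable cycle. The identity behind our Theorem 2 is Euler's identity for ReLU networks, in the form used by Srinivas and Fleuret [10, Proposition 3] for feature attribution.

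## 3 Theoretical analysis

Sect. 3.1 fixes the model and the definitions. Sect. 3.2 states the results, which are proved in Appx. A.1.

### 3.1 Cycles and gradients of PLRNNs

A PLRNN on $\mathbb R^M$ is the recursion

$$
z_t=Az_{t-1}+W\phi(z_{t-1})+h=J_tz_{t-1}+h,\qquad J_t=A+WD(z_{t-1}). \tag{1}
$$

Here $\phi(z)=\max(z,0)$ coordinatewise, and $D(z)$ is diagonal, with entry $1$ where $z$ is positive and $0$ elsewhere. The coordinate hyperplanes are called *borders*. We need no restrictions on $A$ or $W$. Norms are Euclidean unless marked otherwise.

The bifurcation parameter $\theta$ is an entry of $A$, $W$ or $h$. More generally, all three may be polynomials in a scalar $\theta$. A dot denotes $\partial/\partial\theta$. For a loss term $\mathcal L_t=\ell_t(z_t)$, backpropagation through time and real-time recurrent learning both compute $\partial\mathcal L_t/\partial\theta=\langle\nabla\ell_t(z_t),\dot z_t\rangle$, where $\dot z_1=0$ and

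$$
\begin{pmatrix}z_t\\ \dot z_t\end{pmatrix}
=\begin{pmatrix}J_t&0\\ \dot J_t&J_t\end{pmatrix}
\begin{pmatrix}z_{t-1}\\ \dot z_{t-1}\end{pmatrix}
+\begin{pmatrix}h\\ \dot h\end{pmatrix},
\qquad \dot J_t=\dot A+\dot WD(z_{t-1}). \tag{2}
$$

This is the ordinary derivative if the orbit avoids the borders. Otherwise it follows the usual convention $\phi'(0)=0$.

A *$k$-cycle* $\Gamma_k$ is an orbit $(z_t^*)$ of period $k\ge1$. It is *stable* if its points lie off the borders and the product $P$ of its Jacobians over one period has spectral radius below $1$. The eigenvalues of $P$ do not depend on where the period starts. Avoidance of the borders is implicit in [3], whose proof places the tail of an attracted orbit in the same linear regions as the cycle. The *basin* $\mathcal B_{\Gamma_k}$ consists of the states $z_1$ for which $z_t-z_t^*\to0$, after a cyclic relabeling of $\Gamma_k$.

Suppose a stable cycle depends continuously on $\theta$ in an open interval with finite endpoint $\theta_0$. It undergoes a *DTB* at $\theta_0$ if, as $\theta\to\theta_0$, one of its points tends to infinity and an eigenvalue of $P$ tends to $1$. We take $\theta$ in this interval and write $s=|\theta-\theta_0|$.

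Finally, we call a loss *nondegenerate* if there are $c,R>0$ such that

$$
|\langle\nabla\ell_t(z),z\rangle|\ \ge\ c\,\bigl(1+\|\nabla\ell_t(z)\|\,\|z\|\bigr)
\qquad\text{for all } t \text{ and all } \|z\|>R. \tag{3}
$$

Far from the origin, such a loss does not level off, and its gradient does not become perpendicular to $z$. At a kink, $\nabla\ell_t$ means the subgradient used in training. For any bounded sequence of targets, (3) holds for the MSE, the absolute error, and the Gaussian and multivariate Student negative log-likelihoods (Appx. A.2.1).

### 3.2 Bifurcations and exploding gradients

The first result is Theorem 1 of [3], with a rate.

**Theorem 1.** *Let a stable fixed point or $k$-cycle $\Gamma_k$ of (1) undergo a DTB at $\theta_0$.*

*(i) For all sufficiently small $s$ and every $z_1\in\mathcal B_{\Gamma_k}$,*

$$\liminf_{t\to\infty}\Bigl\|\frac{\partial z_t}{\partial\theta}\Bigr\|\ge\frac1s .$$

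*(ii) If the loss satisfies (3), then for all sufficiently small $s$ and every $z_1\in\mathcal B_{\Gamma_k}$,*

$$\liminf_{t\to\infty}\Bigl|\frac{\partial\mathcal L_t}{\partial\theta}\Bigr|\ge\frac cs .$$

*In particular, the long-time loss gradient tends to infinity as $\theta\to\theta_0$, uniformly over the basin.*

*Proof.* See Appx. A.1.1. ∎

We use a lower limit because the phase of the cycle and the target both vary with $t$. Constant or $k$-periodic inputs replace $h$ by a periodic sequence and leave the proof unchanged.

The loss often depends on the state through a linear readout, which may have a kernel. Almost every readout still detects the bifurcation.

**Corollary 1.** *In the setting of Theorem 1, let $\mathcal L_t=\ell_t(Bz_t)$, where $B\in\mathbb R^{N\times M}$ is fixed and $\ell_t$ satisfies (3) on $\mathbb R^N$. Then (ii) holds whenever $\|Bz_t^*\|\to\infty$ as $\theta\to\theta_0$ for each periodic point. This includes every injective $B$, and every $B$ outside a union of at most $k$ proper linear subspaces.*

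*Proof.* See Appx. A.1.2. ∎

For convex losses, the full gradient diverges however the parameters approach the bifurcation.

**Theorem 2.** *Let the $\ell_t$ be convex and uniformly bounded above on the unit ball, with $\inf_t\ell_t(z)\to\infty$ as $\|z\|\to\infty$. Take any bounded sequence of parameters $(A,W,h)$ with stable cycles whose distance from the origin tends to infinity. Along this sequence, $\liminf_{t\to\infty}\|\partial\mathcal L_t/\partial h\|$ tends to infinity, uniformly over the basins. Hence the same holds for the gradient with respect to all parameters.*

*Proof.* See Appx. A.1.3. ∎

## 4 Discussion

The gradient explodes at a DTB because the cycle travels an infinite distance over a finite parameter interval. Since the cycle is rational in the parameter, its velocity tends to infinity and becomes parallel to its position. No information about the critical eigenvalue, its multiplicity or its speed of approach is required.

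The result has three limits, illustrated in Appx. A.2.2. Gradients at a fixed time stay bounded, a saturating loss can hide the escape, and derivatives with respect to parameters other than $\theta$ can stay bounded.

There is also no general counterpart for border collisions [8]. Theorem 2 of [3] asserts that the gradient tends to zero at such a bifurcation. Appx. A.2.3 gives a two-unit network in which it tends to $1$.

## A Appendix

### A.1 Proofs of theorems

#### A.1.1 Proof of Theorem 1

Replacing $\theta$ by $-\theta$ if necessary, assume $s=\theta_0-\theta$. Take $c=\tfrac12$ and $R=2$ for part (i), and the constants of (3) for part (ii).

**Step 1: the cycle has a pole.** The cycle is continuous in $\theta$ and avoids the borders, so the matrices $D(z_t^*)$ do not depend on $\theta$. Each periodic point therefore solves an invertible linear system $(I-P)z=b$ whose coefficients are polynomials in $\theta$. Hence it is rational in $\theta$.

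Every periodic point tends to infinity, because it is mapped to the escaping point within $k$ steps, and (1) gives $\|z_t\|\le C(1+\|z_{t-1}\|)$ uniformly near $\theta_0$. Thus $z_t^*=s^{-p_t}v_t(s)$, where $p_t\ge1$ is an integer, $v_t$ is smooth at $0$, and $v_t(0)\ne0$. Differentiating gives

$$
s\dot z_t^*-p_tz_t^*=-s^{1-p_t}v_t'(s),
$$

whose norm is $O(s)\,\|z_t^*\|$. So for all small $s$, each of the $k$ periodic points satisfies

$$
\|z_t^*\|>R,\qquad \|s\dot z_t^*-p_tz_t^*\|<c\,\|z_t^*\|. \tag{4}
$$

**Step 2: attracted orbits inherit (4).** Fix such an $s$ and any $z_1\in\mathcal B_{\Gamma_k}$. From some time on, $D(z_t)=D(z_t^*)$, so the pairs $(z_t,\dot z_t)$ and $(z_t^*,\dot z_t^*)$ obey the same periodic affine recursion (2). Over each period, their difference is multiplied by a fixed matrix of the form

$$
\begin{pmatrix}P&0\\ *&P\end{pmatrix}.
$$

Its spectral radius is below $1$, so the difference tends to zero. The inequalities (4) are strict, so they also hold for $(z_t,\dot z_t)$ at all large $t$.

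**Step 3: the gradient.** For these $t$, part (i) follows from $s\|\dot z_t\|\ge(p_t-\tfrac12)\|z_t\|\ge1$. For part (ii), put $g=\nabla\ell_t(z_t)$. Cauchy–Schwarz, (4) and (3) give

$$
s\,\Bigl|\frac{\partial\mathcal L_t}{\partial\theta}\Bigr|
=|\langle g,s\dot z_t\rangle|
\ \ge\ p_t\,|\langle g,z_t\rangle|-c\,\|g\|\,\|z_t\|\ \ge\ c. \qquad\blacksquare
$$

#### A.1.2 Proof of Corollary 1

Each $Bz_t^*$ is rational and tends to infinity, so it satisfies (4) with its own pole order. The convergence in Step 2 is preserved under multiplication by $B$, and Step 3 then applies to $Bz_t$.

The hypothesis holds if $Bv_t(0)\ne0$ for $t=1,\dots,k$. Since $v_t(0)\ne0$, each equation $Bv_t(0)=0$ defines a proper subspace containing no injective matrix. ∎

#### A.1.3 Proof of Theorem 2

The vector $u_t=(\partial z_t/\partial h)\,h$ satisfies $u_t=J_tu_{t-1}+h$ with $u_1=0$. Subtracting this from (1) gives $z_t-u_t=J_t\cdots J_2z_1$. By convexity,

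$$
\|h\|\,\Bigl\|\frac{\partial\mathcal L_t}{\partial h}\Bigr\|
\ \ge\ \langle\nabla\ell_t(z_t),u_t\rangle
\ \ge\ \ell_t(z_t)-\ell_t(J_t\cdots J_2z_1).
$$

In the basin of a stable cycle, the $J_t$ eventually equal the Jacobians of the cycle, so $J_t\cdots J_2z_1\to0$. The subtracted loss is then eventually at most the common bound on the unit ball. Along the parameter sequence, $\|h\|$ is bounded, while $\liminf_t\ell_t(z_t)$ tends to infinity uniformly over the basins. ∎

### A.2 Additional results

#### A.2.1 Standard losses are nondegenerate

Let the targets $x_t$ be bounded, and write $g=\nabla\ell_t(z)$. All estimates below are uniform in $t$ as $\|z\|\to\infty$.

- **MSE and Gaussian likelihood with fixed covariance.** Here $g=Q(z-x_t)$ with $Q$ positive definite. Thus $\langle g,z\rangle\ge\lambda_{\min}\|z\|^2-O(\|z\|)$ and $\|g\|\|z\|\le\lambda_{\max}\|z\|^2+O(\|z\|)$. Any $c<\lambda_{\min}/\lambda_{\max}$ works.
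- **Absolute error** $\|z-x_t\|_1$. Every subgradient satisfies $\|g\|\le\sqrt M$ and $\langle g,z\rangle\ge\ell_t(z)-\ell_t(0)\ge\|z\|-O(1)$. Any $c<1/\sqrt M$ works.
- **Student likelihood** $a\log(1+\|z-x_t\|^2/\nu)$, with $a,\nu>0$. Both $\langle g,z\rangle$ and $\|g\|\|z\|$ tend to $2a$. Any $c<2a/(1+2a)$ works.

#### A.2.2 Why Theorem 1 needs its qualifications

The network $z_t=\theta z_{t-1}+1$ has the stable fixed point $z^*=1/s$, where $s=1-\theta\in(0,1)$. It undergoes a DTB at $\theta_0=1$.

**Time must tend to infinity first.** From $z_1=0$ we get $z_t=1+\theta+\dots+\theta^{t-2}$. For fixed $t$, the squared error is a polynomial in $\theta$, so its derivative is bounded near $\theta_0$.

**Some condition on the loss is necessary.** For a smooth loss $\ell$, the long-time gradient is $\ell'(1/s)/s^2$. For the Bernoulli negative log-likelihood $\ell(z)=\log(1+e^{-z})$, this tends to $0$. For the nondegenerate loss $\log(1+z^2)$ it is asymptotic to $2/s$, so the order $1/s$ in (ii) cannot be improved.

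**Other partial derivatives and special readouts can miss the DTB.** Add an uncoupled unit, so that $A=\operatorname{diag}(\theta,0)$, $W=0$ and $h=(1,1)$. Then $z^*=(1/s,1)$, while $\partial z^*/\partial a_{22}=(0,1)$ stays bounded. With the readout $B=(0\;\;1)$, the loss does not depend on $\theta$ at all.

#### A.2.3 Gradients need not vanish at a border collision

Take

$$
A=0,\qquad W=\begin{pmatrix}0&\theta\\2&0\end{pmatrix},\qquad h=\begin{pmatrix}-1\\1\end{pmatrix},
$$

so that $(x,y)\mapsto(\theta\phi(y)-1,\;2\phi(x)+1)$. A fixed point has $y=2\phi(x)+1>0$ and $x=\theta-1+2\theta\phi(x)$. For $\tfrac12<\theta<1$ there are exactly two:

$$
(\theta-1,\;1)\qquad\text{and}\qquad\Bigl(\frac{1-\theta}{2\theta-1},\;\frac1{2\theta-1}\Bigr).
$$

The first has a nilpotent Jacobian and is stable. At $\theta=1$ the two meet on the border $x=0$, and for $\theta>1$ there is no fixed point. This is a border collision bifurcation as defined in [3].

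Choose $z_1=(-1,1)$ and $\ell_t(z)=\tfrac12\|z-(-1,1)\|^2$. For $\theta<1$ and all $t\ge2$ we have $z_t=(\theta-1,1)$. Therefore

$$
\mathcal L_t=\frac{\theta^2}{2},\qquad \frac{\partial\mathcal L_t}{\partial\theta}=\theta\longrightarrow1\quad\text{as }\theta\uparrow1 .
$$

So Theorem 2 of [3] fails as stated, in either order of limits. Its proof considers only the weights that multiply the colliding coordinate, whereas $\theta$ here multiplies the other coordinate.
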